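\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Real zeros of averaged characteristic polynomials\\ under correlated matrix diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a random real symmetric ($\beta=1$) or complex hermitian ($\beta=2$) matrix real-rooted if its averaged characteristic polynomial has only real zeros for every external source. We determine the gaussian diffusions with constant covariance that preserve this property. As a consequence, a gaussian matrix of any size, with any mean and arbitrarily correlated entries, is real-rooted if its covariance operator has condition number at most $\beta+1$. The constant is sharp in every size $N\ge2$. The same sharp constant holds for $XX^\dagger$ with $X$ a real or complex non-hermitian gaussian matrix. We also show that hermitian quadratic polynomials in independent GOE or GUE matrices with sources are real-rooted, and that cubic ones need not be. The proof is a maximum principle for the deformed determinant of the diffusion method.
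\end{abstract}

\maketitle

\section{Introduction}

The diffusion method of Grela \cite{Grela} computes averages of determinants by letting the matrix perform a Brownian motion. The determinant is deformed by auxiliary parameters, and the heat equation for the entries is traded for a heat equation in those parameters. Any external source is allowed, and the covariance need not be isotropic. For the GUE the resulting equation has a negative diffusion constant in the spectral variable, which \cite{Grela} links to the oscillations of the solution. These oscillations reflect a familiar fact: the polynomial
\begin{align*}
 z\mapsto\av{\det(z-A-H)}
\end{align*}
has only real zeros when $H$ is a GUE matrix and $A$ is any hermitian source. Not all gaussian matrices behave in this way. If $H$ is a standard gaussian multiple of the $2\times2$ identity and $A=0$, the average is $z^2+1$. We ask \emph{which gaussian diffusions keep the zeros real}.

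Real zeros of such averages have a long history. For independent centred entries the average is a matching polynomial \cite{GG}, and its zeros are real by the theorem of Heilmann and Lieb \cite{HL}. The theory of stable polynomials \cite{LS,BB} has extended this to sums of independent rank-one matrices \cite{MSS}, to sums of randomly rotated matrices \cite{MSS2} and to certain group representations \cite{HPS}. Stability on the matrix upper half-space was studied in \cite{JT,BKSSS,CGT}. Closest to our method is the recent work of Wei \cite{Wei}, who classified the generators of semigroups preserving stability on a product of half-planes. There too the restrictions on the generator come from polynomials with colliding zeros. As far as we know, the gaussian matrices covered by these works, with an arbitrary source, all reduce to sums of independent pieces of rank at most two. They give no result for a general correlated perturbation of the GUE.

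Our main result, Theorem~\ref{main}, is a necessary and sufficient condition for a diffusion to preserve real zeros, for all sources, whenever the random initial matrix has them. The condition involves only quadratic forms, and it can be checked far beyond the rank-two case. Its simplest consequence is the following. Let $H$ be a real symmetric ($\beta=1$) or complex hermitian ($\beta=2$) gaussian matrix with any mean. If for some $c>0$ and all $B$ of the same symmetry class
\begin{align}\label{pinch}
 c\,\Tr B^2\ \le\ \Var(\Tr BH)\ \le\ (\beta+1)\,c\,\Tr B^2 ,
\end{align}
then $\av{\det(z-H)}$ has only real zeros. The constant $\beta+1$ cannot be increased for any size $N\ge2$.

The paper is organized as follows. In Sec.~2 we state and prove the criterion. In Sec.~3 we relate it to the standard real-rooted models and give a test showing when a diffusion cannot be reduced to them. In Sec.~4 we work out five examples: the sharp condition on the spectrum of the covariance, the unitary/symplectic crossover, correlated non-hermitian matrices, a product of two determinants, and quadratic polynomials in gaussian matrices.

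\section{Criterion for real zeros}

Let $N\ge2$, and let $\F=\mathbb R$ for $\beta=1$ and $\F=\mathbb C$ for $\beta=2$. We write $\cH$ for the real space of self-adjoint $N\times N$ matrices over $\F$, with scalar product $\Tr AB$. Scalars stand for multiples of the identity. A \emph{noise} is a centred gaussian element of $\cH$, possibly degenerate. It has a generator $\Delta$:
\begin{align*}
 \Xi=\sum_a g_aB_a,\qquad \Delta=\frac12\sum_a\partial_{B_a}^2 .
\end{align*}
Here $B_a\in\cH$, the $g_a$ are independent standard real gaussians and $\partial_B$ is the derivative in the direction $B$. The covariance operator $C$ on $\cH$ is defined by $\av{(\Tr B\Xi)^2}=\Tr B\,C(B)$. The noise $\Xi_0$ with $C=1$ is the GOE or GUE, and $\Delta_0$ is its generator.

The diffusing matrix is $H_\tau=H_0+\sqrt\tau\,\Xi$, where $H_0$ may be random and is independent of $\Xi$. All random matrices are assumed to have finite moments of order $N$. We deform the characteristic polynomial by replacing $z$ with a full matrix $Z\in\cH_{\mathbb C}=\cH+i\cH$:
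\begin{align}\label{heat}
 \overline{\mathbf D}_\tau(Z)=\av{\det(Z-H_\tau)},\qquad
 \overline{\mathbf D}_\tau=e^{\tau\Delta}\,\overline{\mathbf D}_0 .
\end{align}

These averages lie in the real span $\cM$ of the polynomials $\det(Z-A)$, $A\in\cH$. The space $\cM$ is finite-dimensional and invariant under translations by $\cH$, hence under every $\partial_B$. It is also invariant under $Z\mapsto G^\dagger ZG$ for $G\in GL_N(\F)$. It is graded by degree:
\begin{align*}
 \cM=\bigoplus_{j=0}^N\cM_j,\qquad
 \cM_j=\operatorname{span}_{\mathbb R}\{\det V^\dagger ZV:\ V\in\F^{N\times j}\}.
\end{align*}
One inclusion follows by diagonalizing $A$. The other holds because principal minors are derivatives of the determinant.

The quadratic part $\cM_2$ consists of all linear combinations of $2\times2$ minors that are real on $\cH$. To see this, polarize $\det V^\dagger ZV$ in both columns of $V$. For $\beta=2$ this gives every minor. For $\beta=1$ it gives $2Z_{ij}Z_{kl}-Z_{ik}Z_{jl}-Z_{il}Z_{jk}$, and differences of these expressions give every minor.

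For $q\in\cM_2$ we write $q(X,Y)$ for the symmetric bilinear form with $q(X,X)=q(X)$. Note that $\Delta q=\av{q(\Xi)}$. For $V\in\F^{N\times2}$ and a self-adjoint $2\times2$ matrix $b$ we have
\begin{align}\label{block}
 q(VbV^\dagger)=q(VV^\dagger)\det b ,
\end{align}
as one checks on the spanning set. In particular $q$ vanishes on matrices of rank one. In any orthonormal basis of $\F^N$, with matrix units $E_{ij}$ and $k_{ij}=q(E_{ii}+E_{jj})$, we get
\begin{align}\label{diag}
 q(\diag b)=\sum_{i<j}k_{ij}b_ib_j,\qquad
 q(uE_{ij}+\bar uE_{ji})=-|u|^2k_{ij}\quad(i\neq j,\ u\in\F).
\end{align}
Summing over the standard orthonormal basis of $\cH$ gives the trace of $q$:
\begin{align}\label{trace}
 \av{q(\Xi_0)}=-\frac\beta2\,q(1).
\end{align}

We use the following terms.
\begin{itemize}
\item A random $H\in\cH$ is \emph{real-rooted} if $z\mapsto\av{\det(z-A-H)}$ has only real zeros for every $A\in\cH$. Deterministic matrices are real-rooted.
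\item A noise is \emph{admissible} if $H_\tau$ is real-rooted for all $\tau\ge0$ whenever $H_0$ is.
\item A polynomial $p\in\cM$ is \emph{stable} if $p(X+iY)\ne0$ for all $X,Y\in\cH$ with $Y>0$. This is the psd-stability of \cite{JT}. By Hurwitz's theorem, a non-zero limit of stable polynomials is stable.
\item A form $q\in\cM_2$ is \emph{Lorentzian} if it is stable and $q(1)>0$. The name follows \cite{BH}.
\item Two noises are \emph{equivalent} if $\av{\det V^\dagger\Xi V}=\av{\det V^\dagger\Xi'V}$ for all $V\in\F^{N\times2}$.
\end{itemize}
Equivalent noises have the same generator on $\cM$, so they produce the same averages \eqref{heat}. Indeed, $\Delta p(X)=\av{q(\Xi)}$, where $q\in\cM_2$ is the quadratic Taylor term of $p$ at $X\in\cH$.

\begin{theorem}\label{main}
For a noise $\Xi$ the following conditions are equivalent.
\begin{enumerate}
\item[(i)] $\Xi$ is admissible.
\item[(ii)] $\av{q(\Xi)}\le0$ for every Lorentzian form $q$.
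\item[(iii)] For every positive definite $A\in\cH$ there is a noise $\Xi'$, equivalent to $\Xi$, with $\Tr A\Xi'=0$ almost surely.
\end{enumerate}
\end{theorem}

The main implication is (ii)$\Rightarrow$(i). Real zeros can leave the axis only by colliding, and (ii) will rule out a first collision. Since a collision could happen at an infinite source, we first have to compactify $\cH$.

\subsection{Stable polynomials and Lorentzian forms}

The first two lemmas use standard arguments. The deformation in Lemma~\ref{averages}(a) is G\aa rding's \cite{Garding}, and part (b) is a variant of a fact from the theory of polyconvexity \cite{Ball}.

\begin{lemma}\label{averages}
(a) A random matrix $H$ is real-rooted if and only if $p(Z)=\av{\det(Z-H)}$ is stable.

(b) Every $p\in\cM$ whose part of degree $N$ is $\det Z$ equals $\av{\det(Z-H)}$ for some $H$ taking finitely many values.
\end{lemma}

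\begin{proof}
(a) If $p$ is stable, the real polynomial $p(z-A)$ has no zeros with $\Im z>0$, so its zeros are real. Conversely, let $H$ be real-rooted and fix $X,Y\in\cH$ with $Y>0$. For $t>0$ the polynomial $\zeta\mapsto p(X+it+\zeta Y)$ has leading coefficient $\det Y$ and no real zeros. As $t\to\infty$, its zeros divided by $t$ tend to the zeros of $\det(i+\zeta Y)$, which lie in the lower half-plane. By continuity they lie there for all $t>0$. Hence $p(X+i(t+Y))\ne0$, and every positive definite matrix has the form $t+Y$.

(b) The polynomials in question form the affine hull of the $\det(Z-A)$. Suppose the convex hull were smaller. Then some affine functional, evaluated on $\det(Z-A)$, would give a non-constant function of $A$ that is bounded below. This function is affine along every rank-one direction, so it is constant along them. These directions span $\cH$, a contradiction.
\end{proof}

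\begin{lemma}\label{lor}
(a) A Lorentzian form $q$ has exactly one positive eigenvalue. It satisfies $q(Y,Y')>0$ for $Y,Y'>0$, and
\begin{align}\label{CS}
 q(X,Y)^2\ge q(X)\,q(Y)\qquad\text{for }X\in\cH,\ Y\ge0 .
\end{align}

(b) Let $A>0$. If $0\ne q\in\cM_2$ and $q\le0$ on the hyperplane $\{B:\Tr AB=0\}$, then $q$ is Lorentzian.
\end{lemma}

\begin{proof}
(a) For $Y>0$ we have $q(Y)=-q(iY)\ne0$, so $q(Y)>0$ by connectedness. The real quadratic $t\mapsto q(X+tY)$ has real zeros. This gives \eqref{CS} for $Y>0$, and then for $Y\ge0$ by continuity. It follows that $q(Y,Y')$ never vanishes for $Y,Y'>0$, so it is positive. It also follows that $q\le0$ on the hyperplane $q(\cdot,1)=0$, so there is only one positive eigenvalue.

(b) Let $P,Q\ge0$ have rank one, with $\Tr AP=\Tr AQ$. Then $-2q(P,Q)=q(P-Q)\le0$. By scaling and summing, $q(Y,Y')\ge0$ for all $Y,Y'\ge0$. Since $q\ne0$, some $q(P,Q)$ is positive. Any $Y>0$ dominates $\eps P$ and $\eps Q$ for small $\eps$, so $q(Y)\ge\eps^2q(P,Q)>0$. The line $X+tY$ meets the hyperplane, where $q\le0$. Thus $t\mapsto q(X+tY)$ has real zeros, and $q(X+iY)\neq0$.
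\end{proof}

\subsection{Compactification of the space of sources}

For real $\theta$ put $G_\theta=G_\theta(Z)=\cos\theta-Z\sin\theta$. For $p\in\cM$ define
\begin{align*}
 (R_\theta p)(Z)&=\det G_\theta\;p\big((Z\cos\theta+\sin\theta)G_\theta^{-1}\big),\\
 f_p(T)&=\det(\cos T)\;p(\tan T),\\
 \tilde p(W)&=\det\tfrac{1+W}2\;p\big(i(1-W)(1+W)^{-1}\big).
\end{align*}
The singularities are removable. For $p=\det(Z-A)$ the three expressions are
\begin{align*}
 \det\big((\cos\theta+A\sin\theta)Z+\sin\theta-A\cos\theta\big),\qquad
 \det(\sin T-A\cos T),\qquad
 \det\tfrac{i(1-W)-A(1+W)}2 .
\end{align*}
For generic $A$ the first is a real multiple of some $\det(Z-A')$ with $A'\in\cH$. So $R_\theta$ acts on $\cM$, and its matrix entries are trigonometric polynomials in $\theta$. We also have
\begin{align}\label{shift}
 f_{R_\theta p}(T)=f_p(T+\theta),\qquad \tilde p(e^{2iT})=e^{i\Tr T}f_p(T).
\end{align}
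In particular the $R_\theta$ form a one-parameter group.

The matrix $(Z\cos\theta+\sin\theta)G_\theta^{-1}$ has imaginary part $(G_\theta^{-1})^\dagger(\Im Z)G_\theta^{-1}$ and differential $G_\theta^{-1}\,dZ\,G_\theta^{-1}$. The first fact shows that $R_\theta$ preserves stability. The second gives
\begin{align}\label{conj}
 R_\theta\,\partial_B\,R_{-\theta}=\partial_{G_\theta BG_\theta}+\sin\theta\,\Tr BG_\theta ,
\end{align}
a first-order operator with polynomial coefficients.

By the Cayley transform, $p$ is stable exactly when $\tilde p$ has no zeros in the operator-norm ball $\{W\in\cH_{\mathbb C}:\|W\|<1\}$. Let $p$ be stable and $T\in\cH$. The polynomial $g(\zeta)=\tilde p(\zeta e^{2iT})$ has no zeros in the open unit disc. Since $f_p$ is real on $\cH$, \eqref{shift} gives $g(\zeta)=e^{2i\Tr T}\zeta^N\overline{g(1/\bar\zeta)}$. So $g$ has degree $N$ and all its zeros lie on the unit circle. In other words,
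\begin{align}\label{sines}
 f_p(T+\theta)=c\prod_{j=1}^N\sin(\theta-\alpha_j),
\end{align}
with real $\alpha_j$ and real $c\ne0$ depending on $T$.

We call $p\in\cM$ \emph{strict} if for every $T\in\cH$ formula \eqref{sines} holds with the $\alpha_j$ distinct modulo $\pi$. The next lemma is an analogue of Nuij's theorem on hyperbolic polynomials \cite{Nuij}. The approximation in its proof is the imaginary shift used by de Bruijn \cite{dB}.

\begin{lemma}\label{strict}
Strict polynomials form an open subset of $\cM$. They are stable, and every stable polynomial is a limit of strict ones.
\end{lemma}

\begin{proof}
The function $\theta\mapsto f_p(T+\theta)$ is a real form of degree $N$ in $\cos\theta$ and $\sin\theta$. Strictness says that it has $N$ simple real zeros modulo $\pi$. By \eqref{shift} it is enough to test $T$ in the compact set $\|T\|\le\pi/2$. Simple real zeros persist under small perturbations, so the condition is open.

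Let $p$ be strict. Every unitary $U\in\cH_{\mathbb C}$ equals $e^{2iT}$ for some $T\in\cH$, so $\tilde p(rU)\ne0$ for $0\le r<1$. Suppose that the smallest norm $r_0$ of a zero of $\tilde p$ is less than $1$. Then $r_0>0$, and by compactness $|\tilde p(rU)|\ge\eta>0$ for all $r\le r_0$ and all such $U$. Take $W$ with $\|W\|=r<r_0$ and a singular value decomposition $W=V\diag(s)V'$. For $\beta=1$ we can choose $V'=V^T$, by Takagi's factorization. The function $w\mapsto1/\tilde p(V\diag(w)V')$ is holomorphic near the polydisc $|w_j|\le r$, and its modulus is at most $1/\eta$ on the torus $|w_j|=r$. By the maximum principle, $|\tilde p(W)|\ge\eta$. This bound extends to $\|W\|=r_0$ by continuity, a contradiction. So $p$ is stable.

Finally, let $p$ be stable and put $p_\eps=\frac12(R_{i\eps}+R_{-i\eps})p$ for $\eps>0$. Then $p_\eps\in\cM$, $p_\eps\to p$ as $\eps\to0$, and
\begin{align*}
 f_{p_\eps}(T+\theta)=c\,\Re\prod_{j=1}^N\sin(\theta-\alpha_j+i\eps).
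\end{align*}
The argument of each factor has negative derivative in $\theta$, and it drops by $\pi$ when $\theta$ grows by $\pi$. Hence the real part has $N$ simple zeros modulo $\pi$.
\end{proof}

\subsection{Proof of the criterion}

\paragraph{(ii) implies (i)}
By \eqref{heat} and Lemma~\ref{averages}(a), it suffices to show that $e^{\tau\Delta}$ preserves stability on $\cM$. We add a small isotropic noise in each of $N+1$ charts. Put $\theta_l=\pi l/(N+1)$ and
\begin{align*}
 \cL=\Delta+\eps\sum_{l=0}^NR_{-\theta_l}\Delta_0R_{\theta_l},\qquad\eps>0 .
\end{align*}
We claim that if $p$ is strict, then $p_\tau=e^{\tau\cL}p$ is strict for all $\tau\ge0$. The implication follows from the claim by Lemma~\ref{strict} and Hurwitz's theorem: let $\eps\to0$, and approximate a stable polynomial by strict ones. The limits are non-zero because $e^{\tau\Delta}$ is invertible on $\cM$.

Suppose the claim fails. Since strictness is open, there is a first time $\tau_0>0$ at which $p_{\tau_0}$ is not strict. The polynomials $p_\tau$ are stable for $0\le\tau\le\tau_0$.

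\emph{Step 1: choice of a chart.} By \eqref{sines} there is $T\in\cH$ such that $\theta\mapsto f_{p_{\tau_0}}(T+\theta)$ has a multiple zero at $\theta=0$. Each eigenvalue of $T$ makes $\cos(T-\theta_j)$ singular for at most one $j$. So we can fix $j$ for which this matrix is invertible. Put
\begin{align*}
 X=\tan(T-\theta_j),\qquad u_\tau=R_{\theta_j}p_\tau,\qquad \cL'=R_{\theta_j}\cL R_{-\theta_j}.
\end{align*}
Then $\partial_\tau u_\tau=\cL'u_\tau$, and $u_\tau$ is stable for $0\le\tau\le\tau_0$. By \eqref{shift}, $u_{\tau_0}(\tan(T-\theta_j+\theta))$ has a multiple zero at $\theta=0$. That is,
\begin{align}\label{double}
 u_{\tau_0}(X)=0,\qquad \partial_{1+X^2}\,u_{\tau_0}(X)=0 .
\end{align}

\emph{Step 2: magnification.} For $\delta>0$ let $(S_\delta u)(Z)=u(X+\delta Z)$. This is an invertible map of $\cM$ that preserves stability. Let $h\in\cM_m$ be the non-zero homogeneous part of lowest degree of $u_{\tau_0}(X+Z)$. It is the limit of $\delta^{-m}S_\delta u_{\tau_0}$ as $\delta\to0$, so it is stable. Being homogeneous, it does not vanish at any positive definite matrix. Hence \eqref{double} forces $m\ge2$. Changing the sign of $p$ if needed, we assume $h(1)>0$.

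By \eqref{conj}, as operators on $\cM$,
\begin{align*}
 \lim_{\delta\to0}\ \delta\,S_\delta\,(R_\theta\partial_BR_{-\theta})\,S_\delta^{-1}=\partial_{G_\theta(X)BG_\theta(X)} .
\end{align*}
Therefore $\delta^2S_\delta\cL'S_\delta^{-1}$ tends to an operator $\Delta_X$ with constant coefficients. It is a sum of generators of noises $G\Xi G$ and $\sqrt\eps\,G\Xi_0G$, with various $G\in\cH$. The term $l=j$ is $\eps\Delta_0$.

If $q$ is Lorentzian and $G$ is invertible, then $B\mapsto q(GBG)$ is Lorentzian. So (ii) and \eqref{trace} give $\av{q(G\Xi G)}\le0$ and $\av{q(G\Xi_0G)}\le0$. By continuity both inequalities hold for singular $G$ as well. Thus
\begin{align}\label{neg}
 \Delta_Xq\le\eps\Delta_0q=-\tfrac12\eps\beta\,q(1)<0\qquad\text{for every Lorentzian }q .
\end{align}

\emph{Step 3: the times just before the collision.} As $\delta\to0$,
\begin{align*}
 \delta^{-m}S_\delta u_{\tau_0-\delta^2}
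 =\exp\big(-\delta^2S_\delta\cL'S_\delta^{-1}\big)\,\delta^{-m}S_\delta u_{\tau_0}
 \ \longrightarrow\ e^{-\Delta_X}h .
\end{align*}
So $e^{-\Delta_X}h$ is stable, and its restriction to scalar matrices,
\begin{align*}
 (e^{-\Delta_X}h)(t)=h(1)\,t^m-(\Delta_Xh)(1)\,t^{m-2}+\cdots,
\end{align*}
has only real zeros. The sum of their squares is $2(\Delta_Xh)(1)/h(1)$. Hence $(\Delta_Xh)(1)\ge0$.

On the other hand, $(\Delta_Xh)(1)=\Delta_Xq$, where $q$ is the quadratic Taylor term of $h$ at the identity. By homogeneity, $q(Z)$ is the coefficient of $t^{m-2}$ in $h(Z+t)$. If $\Im Z>0$, then $t\mapsto h(Z+t)$ has degree $m$ and all its zeros lie in the open lower half-plane. By the Gauss--Lucas theorem, its derivative of order $m-2$ does not vanish at $t=0$. Thus $q$ is stable, and $q(1)=\binom m2h(1)>0$. Now \eqref{neg} gives $(\Delta_Xh)(1)<0$. This contradiction proves the claim.

\paragraph{(i) implies (ii)}
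Let $q$ be Lorentzian and $0<\theta<\pi/2$. The part of degree $N$ of the stable polynomial $R_\theta q$ is $(-\sin\theta)^N\cot^2\theta\;q(1)\det Z\neq0$. By Lemma~\ref{averages}, $R_\theta q$ is a multiple of $\av{\det(Z-H_0)}$ for a real-rooted $H_0$. So (i) shows that $e^\Delta R_\theta q$ is stable. Letting $\theta\to0$, we find that $e^\Delta q=q+\av{q(\Xi)}$ is stable. Its value at $Z=it$ is $\av{q(\Xi)}-t^2q(1)$. This is non-zero for all $t>0$, so $\av{q(\Xi)}\le0$.

\paragraph{(ii) implies (iii)}
Fix $A>0$. The functionals $q\mapsto\av{q(\Xi')}$ on $\cM_2$, with $\Xi'$ a noise in the hyperplane $\Tr AB=0$, form a convex cone. Consider
\begin{align*}
 e_A(B)=(\Tr AB)^2-\Tr ABAB ,
\end{align*}
which is twice the sum of the principal $2\times2$ minors of $A^{1/2}BA^{1/2}$. This form lies in $\cM_2$ and is negative definite on the hyperplane. So a bounded set of functionals comes from a bounded set of covariances, and the cone is closed. Suppose that the functional of $\Xi$ lies outside it. By separation there is $q\in\cM_2$ with $q\le0$ on the hyperplane and $\av{q(\Xi)}>0$. By Lemma~\ref{lor}(b) this contradicts (ii).

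\paragraph{(iii) implies (ii)}
Let $q$ be Lorentzian with $q(1)=1$. By Lemma~\ref{lor}(a), $q(1,B)=\Tr AB$ for some $A\ge0$, and $q(B)\le(\Tr AB)^2$. Let $\Xi_\eps$ be the noise given by (iii) for $A+\eps$, where $0<\eps<1$. Since $\Tr A\Xi_\eps=-\eps\Tr\Xi_\eps$,
\begin{align*}
 \av{q(\Xi)}=\av{q(\Xi_\eps)}\le\eps^2\av{(\Tr\Xi_\eps)^2}\le N\eps^2\av{\Tr\Xi_\eps^2}.
\end{align*}
The form $r_\eps(B)=\Tr[(A+\eps)B^2]-\Tr B\,\Tr[(A+\eps)B]$ equals $\frac12(e_{A+\eps}+e_1-e_{A+\eps+1})$, so it lies in $\cM_2$. Therefore
\begin{align*}
 \eps\av{\Tr\Xi_\eps^2}\le\av{r_\eps(\Xi_\eps)}=\av{r_\eps(\Xi)}=O(1).
\end{align*}
Letting $\eps\to0$ gives $\av{q(\Xi)}\le0$. This completes the proof of Theorem~\ref{main}. \qed

\subsection{Comments and summary}

Condition (ii) is linear in the covariance, so a sum of independent admissible noises is admissible. A Lorentzian form on hermitian matrices restricts to a Lorentzian form on real symmetric ones. Hence an admissible real noise is also admissible as a complex one, and it may be combined with complex hermitian sources.

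Condition (iii) has a geometric meaning. For $\beta=1$ and $V$ with orthonormal columns, $\av{\det V^T\Xi V}=\sum_a\det V^TB_aV$ is the Gauss formula for the sectional curvature of a submanifold with second fundamental form $(B_a)$. This link between gaussian determinants and curvature is classical \cite{AT}. The theorem says that $\Xi$ is admissible exactly when its curvature tensor can be realized with zero mean curvature for every choice of scalar product on $\mathbb R^N$.

In the examples we verify (ii) in three steps:
\begin{enumerate}
\item restrict a Lorentzian form to the space where the noise lives, so that it has at most one positive eigenvalue,
\item diagonalize the matrix that is the corresponding eigenvector,
\item use \eqref{block} and \eqref{diag} in that basis to show that the negative directions outweigh it.
\end{enumerate}

\section{Relation to standard real-rooted models}

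By \eqref{trace}, the GOE or GUE generator acts on $\cM$ as $\Delta_0=-\frac\beta4\partial_1^2$, where $\partial_1$ is the derivative along the identity. Up to the normalization of time, this is the backward heat equation in $z$ that appears in \cite{Grela}. More generally, call a noise \emph{elementary} if on $\cM$
\begin{align}\label{elem}
 \Delta=-\sum_i\partial_{P_i}\partial_{Q_i},\qquad P_i,Q_i\ge0\ \text{of rank one}.
\end{align}
Since $\partial_P^2=0$ on $\cM$ when $P$ has rank one, the noise $g(P-Q)$ has generator $-\partial_P\partial_Q$. So a noise is elementary whenever each $B_a$ has at most one positive and at most one negative eigenvalue. This covers independent entries with any variance profile, and the congruences $G^\dagger\Xi G$ of such matrices. It also covers the hermitizations of the doubly correlated and the real/complex Ginibre models of \cite{Grela}.

For elementary noises no maximum principle is needed. On $\cM$ we have $e^{-\tau\partial_P\partial_Q}=1-\tau\partial_P\partial_Q$, and this operator preserves stability by the Lieb--Sokal lemma \cite{LS} in the conic form of \cite[Theorem 3.4]{CGT}. This is the mechanism behind the Heilmann--Lieb theorem.

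There is a simple obstruction to \eqref{elem}. For a real antisymmetric matrix $J$ put
\begin{align*}
 \omega_J(B)=\Tr BJB^TJ^T=\frac12\sum_{i,j,k,l}J_{il}J_{jk}\,(B_{ij}B_{lk}-B_{ik}B_{lj}).
\end{align*}
This form lies in $\cM_2$, and $\omega_J(P,Q)=\Tr PJQ^TJ^T\ge0$ for $P,Q\ge0$. Hence
\begin{align}\label{witness}
 \av{\omega_J(\Xi)}\le0
\end{align}
for every elementary noise, and for every limit of such noises. Examples 2 and 4 contain admissible noises that violate \eqref{witness}.

\section{Examples}

Example 1 finds the exact condition on the eigenvalues of the covariance that guarantees real zeros, whatever the eigenvectors are. It contains \eqref{pinch}.

Example 2 locates the point of the unitary/symplectic crossover at which real-rootedness is lost. It shows how far Example 1 goes beyond elementary noises.

Example 3 treats the deformed determinant of \cite{Grela} for non-hermitian matrices with correlated entries.

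Example 4 gives a zero-free region for the product of two GOE or GUE determinants with different sources.

Example 5 applies this to quadratic polynomials in several matrices, and gives a cubic counterexample.

\subsection{Pinched covariance for $\beta=1,2$ hermitian matrices}

\begin{theorem}\label{spectral}
Let $N\ge2$, $d=\dim\cH$ and $0\le c_1\le\dots\le c_d$. If
\begin{align}\label{speccond}
 c_d\le c_1+\dots+c_{\beta+1},
\end{align}
then every noise whose covariance has these eigenvalues is admissible. If \eqref{speccond} fails, there are a noise $\Xi$ with these covariance eigenvalues and a deterministic $A\in\cH$ such that $\av{\det(z-A-\Xi)}$ has a non-real zero.
\end{theorem}

\begin{proof}
Let $q$ be Lorentzian, with eigenvalues $\lambda>0$ and $-\mu_j\le0$. Apply \eqref{diag} in an eigenbasis of $B\in\cH$. The $k_{ij}$ are non-negative and their sum is $q(1)$. Since $|b_ib_j|\le\frac12\Tr B^2$ for $i\ne j$,
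\begin{align}\label{half}
 |q(B)|\le q(|B|)\le\tfrac12\,q(1)\Tr B^2 .
\end{align}
The first inequality gives $\mu_j\le\lambda$, and the second gives $\lambda\le q(1)/2$. By \eqref{trace},
\begin{align*}
 \sum_j\mu_j=\lambda+\frac\beta2\,q(1)\ge(\beta+1)\lambda .
\end{align*}
Write the operator of $q$ as $Q_+-Q_-$, the difference of its positive and negative parts. Let $w_k$ be the diagonal entries of $Q_-/\lambda$ in an eigenbasis of $C$. We have shown that $0\le w_k\le1$ and $\sum_kw_k\ge\beta+1$. Therefore
\begin{align*}
 \av{q(\Xi)}\le\lambda\Big(c_d-\sum_kw_kc_k\Big)\le\lambda\,(c_d-c_1-\dots-c_{\beta+1}),
\end{align*}
and \eqref{speccond} implies condition (ii) of Theorem~\ref{main}.

For the converse, assign the variance $c_d$ to $(E_{11}+E_{22})/\sqrt2$. Assign $c_1,\dots,c_{\beta+1}$ to an orthonormal basis of the traceless matrices in the upper left $2\times2$ corner, and the remaining variances to the orthogonal complement. Take $A=\diag(0,0,\ell,\dots,\ell)$. As $\ell\to\infty$,
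\begin{align}\label{corner}
 (-\ell)^{2-N}\av{\det(z-A-\Xi)}\ \longrightarrow\ z^2+\av{\Xi_{11}\Xi_{22}-|\Xi_{12}|^2}
 =z^2+\tfrac12(c_d-c_1-\dots-c_{\beta+1}).
\end{align}
If \eqref{speccond} fails, the limit has non-real zeros. By Hurwitz's theorem so does the average for large $\ell$.
\end{proof}

Condition \eqref{pinch} says that $c\le c_1$ and $c_d\le(\beta+1)c$, so it implies \eqref{speccond}. The spectrum $(1,\dots,1,\kappa)$ with $\kappa>\beta+1$ shows that its constant is sharp.

\subsection{Unitary/symplectic crossover model}

Let $N=2n$, and let $J$ be block diagonal with $n$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The map $B\mapsto JB^TJ^T$ is an orthogonal involution of $\cH$. Its fixed space has dimension $d_+=n+\beta n(n-1)$. For $\kappa\ge1$, let $\Xi^{(\kappa)}$ have covariance $\kappa$ on the fixed space and $1$ on its orthogonal complement. For $\beta=2$ this is a GUE matrix plus an independent multiple of a GSE matrix, the crossover of Mehta and Pandey \cite{MP}.

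For every $n\geq1$, \emph{the matrix $\Xi^{(\kappa)}$ is real-rooted if and only if $\kappa\le\beta+1$}. Sufficiency is Theorem~\ref{spectral}. For necessity, note that in the upper left $2\times2$ corner the involution fixes the identity and reverses the traceless matrices. So the limit in \eqref{corner} is $z^2+\frac12(\kappa-\beta-1)$.

The form $\omega_J$ equals $\Tr B^2$ on the fixed space, and $\omega_J(1)=2n$. Hence \eqref{trace} gives
\begin{align*}
 \av{\omega_J(\Xi^{(\kappa)})}=(\kappa-1)\,d_+-\beta n .
\end{align*}
By \eqref{witness}, the noise is not elementary once
\begin{align*}
 \kappa>1+\frac{\beta}{1+\beta(n-1)} .
\end{align*}
So the mechanism of Sec.~3 reaches at most $\kappa=1+O(1/N)$, while the true threshold is $\beta+1$ in every size.

\subsection{Correlated non-hermitian matrices}

For a non-hermitian $X$, the deformation of $|\det(z-X)|^2$ used in \cite{Grela} is
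\begin{align*}
 \mathbf D(z,X;w)=\det\begin{pmatrix}z-X&-\bar w\\ w&\bar z-X^\dagger\end{pmatrix}
 =\det\big(|w|^2+(z-X)(z-X)^\dagger\big).
\end{align*}
For isotropic noise, its average evolves by the rectangular finite free heat flow, which is known to keep the zeros real \cite{MSS2,CM}. We allow general correlations, including those between real and imaginary parts.

\begin{theorem}\label{nonherm}
Let $X$ be a gaussian matrix in $\F^{n\times n}$, $n\ge2$, with any mean. Suppose that for some $c>0$
\begin{align*}
 c\,\Tr BB^\dagger\le\Var\big(\Re\Tr B^\dagger X\big)\le(\beta+1)\,c\,\Tr BB^\dagger
 \qquad\text{for all }B\in\F^{n\times n}.
\end{align*}
Then for every $z\in\mathbb C$ there are $t_1,\dots,t_n\ge0$ with $\av{\mathbf D(z,X;w)}=\prod_j(|w|^2+t_j)$. For every $n\ge2$ this fails if $\beta+1$ is replaced by a larger constant.
\end{theorem}

\begin{proof}
Write $\widehat B=\left(\begin{smallmatrix}0&B\\B^\dagger&0\end{smallmatrix}\right)$, so that $\det(s-\widehat B)=\det(s^2-BB^\dagger)$. It suffices to show that the centred part of $\widehat X$ is admissible, since $z$ and the mean of $X$ can be put into the source.

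Let $q$ be Lorentzian in size $2n$, and let $\Pi_1,\Pi_2$ be the projections on the two blocks. Consider $q'(B)=q(\widehat B)$ on $\F^{n\times n}$, with scalar product $\Re\Tr B^\dagger B'$. This form has at most one positive eigenvalue. By \eqref{diag} its trace is $-2\beta\,q(\Pi_1,\Pi_2)$. If $q'\le0$, there is nothing to prove. Otherwise let $\lambda$ be the positive eigenvalue. We claim that
\begin{align}\label{claim}
 \lambda\le2\,q(\Pi_1,\Pi_2).
\end{align}
Given this, the moduli of the negative eigenvalues sum to $\lambda+2\beta q(\Pi_1,\Pi_2)\ge(\beta+1)\lambda$. Then
\begin{align*}
 \av{q'(X-\av X)}\le(\beta+1)c\,\lambda-c\,(\beta+1)\lambda=0,
\end{align*}
which is condition (ii).

To prove \eqref{claim}, let $B$ be a unit eigenvector for $\lambda$ and put
\begin{align*}
 x=\widehat B,\qquad a=(BB^\dagger)^{1/2}\oplus0,\qquad b=0\oplus(B^\dagger B)^{1/2}.
\end{align*}
By the singular value decomposition, $ua+vb+\xi x\ge0$ whenever $u,v\ge0$ and $uv\ge\xi^2$. This property survives if we replace $a,b$ by $a'=\rho a+\eps$ and $b'=b/\rho+\eps$, with $\rho,\eps>0$. Put $e=a'+b'$ and $y=a'-b'$. Normalize $q$ for the moment so that $q(e)=1$, and let $\gamma=q(e,x)$. Since $e\pm x>0$, Lemma~\ref{lor}(a) gives $|\gamma|<1$ and $q(x)\le\gamma^2$. Both matrices $e-\gamma x\pm\sqrt{1-\gamma^2}\,y$ are positive semidefinite. Averaging $q$ over the two signs, we get
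\begin{align*}
 0\le1-2\gamma^2+\gamma^2q(x)+(1-\gamma^2)q(y)\le(1-\gamma^2)\big(1-\gamma^2+q(y)\big).
\end{align*}
Hence $q(x)\le\gamma^2\le q(e)+q(y)=2q(a')+2q(b')$. The resulting inequality between the two ends does not depend on the normalization. Letting $\eps\to0$ and optimizing over $\rho$ gives $\lambda=q(x)\le4\sqrt{q(a)q(b)}$.

The argument for \eqref{half}, applied inside each block, gives $q(a)\le\frac12q(\Pi_1)$ and $q(b)\le\frac12q(\Pi_2)$. So $\lambda\le2\sqrt{q(\Pi_1)q(\Pi_2)}$, and \eqref{CS} gives \eqref{claim}.

For sharpness take $z=0$ and $\av X=\ell(E_{11}+E_{22})$. Let the variance be $\kappa$ along $(E_{11}+E_{22})/\sqrt2$ and $1$ on the orthogonal complement. The mean of $\widehat X$ has the double eigenvalue $\ell$, and its other eigenvalues are $0$ or $-\ell$. The compression of the noise to this eigenspace is the hermitian part of the upper left $2\times2$ corner of $X-\av X$. As in \eqref{corner},
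\begin{align*}
 \lim_{\ell\to\infty}\frac{\av{\det(\ell+\zeta-\widehat X)}}{4\ell^{2n-2}}=\zeta^2+\tfrac12(\kappa-\beta-1).
\end{align*}
For $\kappa>\beta+1$ and large $\ell$, there is therefore a zero $s=\ell+\zeta$ whose square is not real.
\end{proof}

\subsection{Product of two determinants}

\begin{theorem}\label{sandwich}
Let $H$ be an $n\times n$ GOE or GUE matrix and let $U,V\in\mathbb C^{N\times n}$. Then the complex hermitian noise $UHV^\dagger+VHU^\dagger$ is admissible. In particular, for complex $n\times n$ matrices $Z_1,Z_2$,
\begin{align}\label{twopoint}
 \av{\det(Z_1-H)\det(Z_2-H)}\ne0\qquad\text{if }\ \Im Z_1>0>\Im Z_2 .
\end{align}
\end{theorem}

\begin{proof}
Let $q$ be Lorentzian. On the space where $H$ lives, the form $q'(B)=q(UBV^\dagger+VBU^\dagger)$ has at most one positive eigenvalue. We must show that its trace $\av{q'(H)}$ is not positive. Choose an orthonormal basis of $\F^n$ in which a top eigenvector of $q'$ is a diagonal matrix. Off-diagonal matrices are orthogonal to this eigenvector, so $q'\le0$ on them. If $u_i,v_i$ are the images of the $i$-th basis vector under $U,V$, then \eqref{block} gives
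\begin{align*}
 q'(E_{ii})=q(u_iv_i^\dagger+v_iu_i^\dagger)=-q(u_iu_i^\dagger+v_iv_i^\dagger)\le0 .
\end{align*}
So $q'\le0$ on every element of an orthonormal basis, and (ii) holds.

The choice $U=\frac1{\sqrt2}\binom{1_n}{1_n}$, $V=\frac1{\sqrt2}\binom{1_n}{-1_n}$ gives the noise $H\oplus(-H)$. Lemma~\ref{averages}(a) at $Z=Z_1\oplus(-Z_2)$ gives \eqref{twopoint}.
\end{proof}

For the GUE with scalar $Z_1$ and $Z_2$, statement \eqref{twopoint} follows from the Christoffel--Darboux formula and the interlacing of Hermite zeros. Here the two sources are arbitrary and need not commute.

The noise $H\oplus(-H)$ is not elementary for $n\ge2$. Take $J=\left(\begin{smallmatrix}0&J_0\\J_0&0\end{smallmatrix}\right)$ with $J_0\ne0$ real and antisymmetric. Then \eqref{trace} gives
\begin{align*}
 \av{\omega_J(H\oplus(-H))}=-2\av{\omega_{J_0}(H)}=\beta\Tr J_0J_0^T>0 .
\end{align*}

Theorem~\ref{sandwich} also gives the factorization of Theorem~\ref{nonherm} for the complex elliptic Ginibre matrix $X=X_0+aH_1+ibH_2$. Here $H_1,H_2$ are independent GUE matrices, $X_0$ is any source and $a,b$ are any real numbers. Indeed, the centred part of $\widehat X$ is a sum of two independent noises of the above form.

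\subsection{Quadratic polynomials in gaussian matrices}

\begin{theorem}\label{quad}
Let $H_1,\dots,H_r$ be independent $n\times n$ matrices, each from the GOE or the GUE. Let $K_{\mu\nu}=K_{\nu\mu}^\dagger$, $D_\mu$ and $A=A^\dagger$ be deterministic complex $n\times n$ matrices. Then
\begin{align*}
 M=\sum_{\mu,\nu}H_\mu K_{\mu\nu}H_\nu+\sum_\mu(D_\mu H_\mu+H_\mu D_\mu^\dagger)+A
\end{align*}
is real-rooted.
\end{theorem}

\begin{proof}
A source can be absorbed in $A$, so we only need to consider $\av{\det(z-M)}$. By continuity we may assume that the block matrix $K=(K_{\mu\nu})$ is invertible. We linearize, as is done for the product of two matrices in \cite{Grela}. Put $\mathbf H=(H_1,\dots,H_r)$ and
\begin{align*}
 \Xi=\begin{pmatrix}\sum_\mu(D_\mu H_\mu+H_\mu D_\mu^\dagger)&\mathbf H\\ \mathbf H^\dagger&0\end{pmatrix}.
\end{align*}
Let $I_0,\dots,I_r$ be the inclusions of the $r+1$ blocks. Then $\Xi=\sum_\mu(U_\mu H_\mu I_0^\dagger+I_0H_\mu U_\mu^\dagger)$ with $U_\mu=I_0D_\mu+I_\mu$. So $\Xi$ is admissible by Theorem~\ref{sandwich}. Hence $\av{\det(Z-\Xi)}\ne0$ for $Z=(z-A)\oplus(K^{-1}+i\eps)$ with $\Im z>0$ and $\eps>0$. By Schur's formula, this average tends to $\av{\det(z-M)}/\det K$ as $\eps\to0$. The limit is a non-zero real polynomial in $z$, and by Hurwitz's theorem it has no zeros with $\Im z>0$.
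\end{proof}

The form of $M$ is unchanged when hermitian sources are added to the $H_\mu$. So the theorem covers, for instance, $(H_1+A_1)^2$ and the commutator $i[H_1+A_1,H_2+A_2]$. For commutators of randomly rotated matrices with prescribed spectra, partial results on real zeros are given in \cite{CMP}. We do not treat that model.

Degree two cannot be raised to three. Let $H=t+\sum_{j=1}^{\beta+1}r_j\sigma_j$, where the $\sigma_j$ are the Pauli matrices (the two real ones if $\beta=1$). Let $t$ and the $r_j$ be independent gaussians of unit variance, so that $H$ is a rescaled $2\times2$ GOE or GUE matrix with a source. Take $t$ centred, and choose the means of the $r_j$ so that $\rho=\sum_jr_j^2$ has mean $6$. The non-central chi-squared variable $\rho$ then has variance $v=22-2\beta$ and third cumulant $k=128-16\beta$. We have
\begin{align*}
 H^3-11H=t\,(t^2+3\rho-11)+(3t^2+\rho-11)\sum_jr_j\sigma_j .
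\end{align*}
The trace has mean zero. The determinant has mean
\begin{align*}
 \av{t^2(t^2+3\rho-11)^2}-\av{\rho\,(3t^2+\rho-11)^2}=(106+9v)-(132+2v+k)=2\beta .
\end{align*}
Thus $\av{\det(z-H^3+11H)}=z^2+2\beta$, which has no real zeros.

\section{Conclusions}

For real symmetric and complex hermitian matrices, the negative diffusion constant of the GUE has a counterpart for every constant covariance. It is the inequality $\Delta q\le0$ on Lorentzian forms, and it holds exactly when the diffusion preserves real-rootedness. The inequality is satisfied by every covariance with condition number at most $\beta+1$, and this constant is sharp in all sizes $N\geq2$. The same criterion gives the sharp constant for non-hermitian matrices, and real zeros for hermitian quadratic polynomials in independent GOE or GUE matrices with sources.

The necessity part of Theorem~\ref{main} uses random initial matrices. We have not characterized the possibly larger class of noises that give real zeros for deterministic initial matrices only. The thresholds in Sec.~4 are the same for both classes, because all the counterexamples there have deterministic sources.

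\end{document}
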